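# Second order penalty dynamics without a qualification condition: a sharp threshold for the mean ergodic theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\lambda$-weighted averages of the trajectories of
$$\ddot x(t)+\gamma(t)\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big).$$
Boţ, Csetnek and László proved that they converge weakly to a zero of $A+D+N_C$, where $C=\operatorname{zer}B$, if such a zero exists, $A+N_C$ is maximally monotone and a condition of Attouch–Czarnecki type holds. For a nonzero orthogonal projection $B$, this condition reads $\int_0^\infty\lambda/\beta<\infty$. We keep their other conditions on $\gamma,\lambda,\beta$ and drop the maximality of $A+N_C$. For linear operators the role of the Attouch–Czarnecki condition is then reversed. Whenever $\int_0^\infty\lambda/\beta<\infty$, there is a problem with skew-adjoint $A$ and a unique solution around which the averages circle forever. If instead $\beta$ is nondecreasing and $\int_0^\infty\lambda/\beta=\infty$, then for all linear (or merely odd) $A,D$ and all self-adjoint linear $B$, some solution is a strong cluster point of the averages. It is their strong limit if $\beta$ satisfies a doubling condition, and this condition cannot be omitted.

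## 1 Introduction and preliminaries

Consider the bilinear saddle point problem
$$\min_{x_1\in C_1}\ \max_{x_2\in C_2}\ \langle Mx_1,x_2\rangle,$$
where $M$ is a closed, densely defined linear operator between real Hilbert spaces and $C_1,C_2$ are closed subspaces. Its optimality system is $0\in Ax+N_C(x)$, with the skew-adjoint operator $A(x_1,x_2)=(M^*x_2,-Mx_1)$ and $C=C_1\times C_2$. When $M$ is unbounded, $A+N_C$ need not be maximally monotone.

This is an instance of the inclusion
$$0\in Ax+Dx+N_C(x),\qquad C=\operatorname{zer}B\ne\emptyset,\tag{1}$$
in a real Hilbert space $\mathcal H$, with $A$ maximally monotone and $D,B$ cocoercive. Boţ, Csetnek and László [9] attached to (1) the system
$$\ddot x+\gamma\dot x+x=J_{\lambda A}(x-\lambda Dx-\lambda\beta Bx),\qquad x(0),\dot x(0)\text{ given},\tag{2}$$
and studied the averages
$$\tilde x(t)=\frac1{\tau(t)}\int_0^t\lambda x,\qquad \tau(t)=\int_0^t\lambda .$$
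After rescaling $\beta$, we may and do assume that $B$ is $1$-cocoercive. Their conditions on the parameters are then the following.

$(H1)$: The functions $\gamma,\lambda,\beta:[0,\infty)\to(0,\infty)$ are continuous. The damping $\gamma$ is locally absolutely continuous, nonincreasing and at least $\sqrt2$. Moreover, $\lambda\in L^2\setminus L^1$, $\lambda(t)\to0$ and $\limsup_{t\to\infty}\lambda(t)\beta(t)<1$.

By [9, Theorem 12], $\tilde x(t)$ converges weakly to a solution of (1) under $(H1)$ and two more assumptions.

$(H2)$: The operator $A+N_C$ is maximally monotone and (1) is solvable.

$(H_{fitz})$: For all $p\in\operatorname{ran}N_C$, $\ \int_0^\infty\lambda\beta\big(\sup_{u\in C}\varphi_B(u,p/\beta)-\sigma_C(p/\beta)\big)<\infty$.

Here $\varphi_B(u,p)=\sup_y(\langle u-y,By\rangle+\langle y,p\rangle)$ is the Fitzpatrick function and $\sigma_C$ is the support function. If $B\neq0$ is an orthogonal projection, the integrand equals $\lambda\|p\|^2/(4\beta)$. In that case $(H_{fitz})$ means
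$$\int_0^\infty\frac{\lambda(t)}{\beta(t)}\,dt<\infty.\tag{3}$$

This pair of assumptions originates with Attouch and Czarnecki [3, Theorem 2.1]. It also underlies the first order results in [8] and [2, Theorem 2.2]. Recent work obtains strong convergence by adding a Tikhonov term, with the maximality of $A+N_C$ as a standing assumption [13]. Stochastic and inertial variants have been analysed under the Attouch–Czarnecki condition in [12, 14].

Without a penalty, the averages of the first order flow converge strongly for linear operators, by the mean ergodic theorem, and for odd operators, by Baillon's theorem [4]. Strong convergence of averages can fail for general nonlinear maps; see [6] and its references. We ask whether the mean ergodic theorem survives penalization when no qualification condition links $A$ and $C$. Under $(H1)$ we prove the following.

- For every choice of parameters satisfying (3), even weak ergodic convergence fails for some skew-adjoint $A$ and some orthogonal projection $B$ (Theorem 8). Thus the maximality in $(H2)$ cannot be removed from the theorem of [9], however fast the penalty grows.
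- If $\beta$ is nondecreasing and (3) fails, the averages cluster strongly at a solution for all data that are symmetric in the sense of Section 3.1. Under a doubling condition they converge strongly (Theorem 7). So (3) is the exact threshold for nondecreasing $\beta$ (Corollary 9).
- The doubling condition cannot be omitted (Theorem 10), and no nondecreasing $\beta$ works for all solvable affine problems (Corollary 11).

Several ideas are borrowed. The energy in Section 2 is that of [9]. The use of oddness to control inner products goes back to Baillon [4] and to Brézis and Browder [10]. Turning a vector by many nearby projections is von Neumann's device, known from the quantum Zeno effect [1] and from counterexamples on products of projections [11]. The operators that realize it here are partial inverses in the sense of Spingarn [15].

We use the notation and the standard facts of [5, 7]. In particular, $J_A=(\mathrm{Id}+A)^{-1}$, $N_C$ is the normal cone operator, and $A$ is *odd* if $\operatorname{Gr}A=-\operatorname{Gr}A$. By [9, Theorem 2], system (2) has a unique global solution. It is of class $C^2$ because the parameters are continuous. Fix $L\ge0$ with $\|Dx-Dx'\|^2\le L\langle Dx-Dx',x-x'\rangle$ for all $x,x'$, taking $L=0$ if $D=0$. Fix $t_0\geq 0$ such that
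$$\lambda(t)\big(L+\beta(t)\big)\le1\qquad(t\ge t_0).\tag{4}$$
The letter $K$ denotes constants that may change from line to line.

## 2 Energy estimates for the trajectory

For a trajectory $x$ of (2), put
$$r=\ddot x+\gamma\dot x,\qquad y=x+r,\qquad a=-r/\lambda-Dx-\beta Bx .$$
Then (2) says that $a\in Ay$. We call $X=(x,\dot x)$ the *state* and measure it in the norm
$$\|(x,v)\|_t^2=\tfrac12\gamma(t)\|x\|^2+\langle x,v\rangle+\tfrac23\gamma(t)\|v\|^2 .$$
Since $\sqrt2\le\gamma\le\gamma(0)$,
$$\tfrac15(\|x\|^2+\|v\|^2)\le\|(x,v)\|_t^2\le2\gamma(0)(\|x\|^2+\|v\|^2).\tag{5}$$

**Lemma 1.** *Let $\gamma$ be as in $(H1)$, let $d$ be a $C^2$ curve in $\mathcal H$, and put*
$$\rho=\ddot d+\gamma\dot d,\qquad V=\|(d,\dot d)\|_t^2,\qquad R=\tfrac23\|\ddot d\|^2+\tfrac16\gamma^2\|\dot d\|^2 .$$
*Then $\|\rho\|^2\le8R$ and $\|\dot d\|^2\le3R$. If a curve $F$ satisfies $\|F\|^2\le\langle F,d\rangle$, then almost everywhere*
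$$\dot V+R+\tfrac14\langle F,d\rangle\le\langle\rho+F,d+\rho\rangle .$$

*Proof.* The first two bounds follow from the Cauchy–Schwarz inequality and $\gamma^2\ge2$. As $\dot\gamma\le0$ and $\gamma^2\geq2$,
$$\dot V\le\langle\rho,d\rangle+\|\dot d\|^2+\tfrac23\big(\|\rho\|^2-\|\ddot d\|^2-\gamma^2\|\dot d\|^2\big)\le\langle\rho,d\rangle+\tfrac23\|\rho\|^2-R .$$
It remains to add the inequality $0\le\frac13\|\rho\|^2+\langle F,\rho\rangle+\frac34\langle F,d\rangle$, which follows from the assumption on $F$. ∎

Let $Z=\operatorname{zer}(A+D)\cap C$. Every point of $Z$ solves (1).

**Lemma 2.** *Let $\gamma$ be as in $(H1)$, assume (4), and let $z\in Z$. Define $V$ and $R$ with $d=x-z$. Then, for almost every $t\ge t_0$,*
$$\dot V+R+\lambda\langle a+Dz,y-z\rangle+\tfrac14\lambda\langle Dx-Dz,x-z\rangle+\tfrac14\lambda\beta\langle Bx,x-z\rangle\le0.\tag{6}$$
*The last four terms are nonnegative and integrable. In particular, $V$ is nonincreasing on $[t_0,\infty)$, $\dot x,\ddot x,r\in L^2$, $\dot x(t)\to0$, and $\|x(t)-z\|$ converges.*

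*Proof.* Let $F=\lambda(Dx-Dz)+\lambda\beta Bx$. Cocoercivity and the Cauchy–Schwarz inequality give $\|F\|^2\le\lambda(L+\beta)\langle F,x-z\rangle$. Since $r+F=-\lambda(a+Dz)$, Lemma 1 yields (6). The signs follow from monotonicity and $-Dz\in Az$, and integrability follows from $V\geq0$.

Both $\|\dot x\|^2$ and its derivative are integrable, so $\dot x(t)\to0$. As $V$ and $\gamma$ converge, so does $\|x(t)-z\|$. ∎

## 3 Preparatory lemmas

### 3.1 Symmetric problems

Write $q(x)=\langle Bx,x\rangle$. The convergence theorem concerns data with the following property.

$(H_{sym})$: The operators $A$ and $D$ are odd, $B0=0$, and there is $k>0$ such that
$$|\langle Bx,x'\rangle|\le k\big(q(x)+\sqrt{q(x)q(x')}\big)\qquad(x,x'\in\mathcal H).$$

Note that $B0=0$ implies $\|Bx\|^2\le q(x)$. The condition on $B$ holds if $B$ is linear and self-adjoint. It also holds if $C=-C$ and $\operatorname{dist}(x,C)\le K\|Bx\|$ for all $x$, because then $|\langle Bx,c\rangle|\le q(x)$ for $c\in C$. This covers $B=\mathrm{Id}-P_C$ for every symmetric closed convex set $C$, and every linear $1$-cocoercive $B$ with closed range.

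An odd maximally monotone operator has $(0,0)$ in its graph. Hence $(H_{sym})$ implies $0\in Z$.

We introduce the slow time $s=\int_{t_0}^t\lambda/\gamma$, which runs through $[0,\infty)$, and the functions
$$w=x+\frac{\dot x}{\gamma},\qquad b=a+Dy\in(A+D)y,\qquad h=Dy-Dx-\frac{\dot\gamma\,\dot x}{\lambda\gamma}.$$
Dots still denote derivatives in $t$. Direct differentiation gives
$$\frac{dw}{ds}=-b-\beta Bx+h.\tag{7}$$
In Lemma 3 and in the proof of Theorem 7, all quantities are regarded as functions of $s$, and unmarked integrals are taken in $s$.

**Lemma 3.** *Assume $(H1)$ and $(H_{sym})$. The nonnegative function*
$$\omega=\langle b,y\rangle+\beta q(x)+\beta\|r\|^2+\|h\|+\|w-y\|$$
*is integrable in $s$. There is $K$ such that, for every interval $I=[s_1,s_2]\subset[0,\infty)$,*
$$\Big|\Big\langle w(s_2)-w(s_1),\int_Iw\Big\rangle\Big|\le K(1+|I|)\int_I\omega+K\int_I\sqrt{\omega\beta}\ \int_I\sqrt{\omega/\beta}.\tag{8}$$

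*Proof.* Apply Lemma 2 with $z=0$. The functions $x,\dot x,y,w$ are bounded, and $ds\le\lambda\,dt$. Therefore $\langle a,y\rangle$, $\langle Dx,x\rangle$, $\beta q(x)$ and $\beta\|r\|^2$ are integrable in $s$. So are $\|r\|$ and $\|\dot x\|$, since $\lambda\in L^2$. The integrability of $\omega$ now follows from $\int|\dot\gamma|\,dt<\infty$ and
$$\langle b,y\rangle\le\langle a,y\rangle+\langle Dx,x\rangle+K\|r\|,\qquad\|Dy-Dx\|\le L\|r\|,\qquad\|w-y\|\le\|r\|+\|\dot x\|.$$

By (7), the inner product in (8) equals
$$\Big\langle w(s_2)-w(s_1),\int_I(w-y)\Big\rangle+\Big\langle\int_Ih,\int_Iy\Big\rangle-\Big\langle\int_Ib,\int_Iy\Big\rangle-\Big\langle\int_I\beta Bx,\int_Iy\Big\rangle .$$
The first two terms are bounded in absolute value by $K(1+|I|)\int_I\omega$. Since $A+D$ is odd and monotone,
$$|\langle b(s),y(s')\rangle+\langle b(s'),y(s)\rangle|\le\omega(s)+\omega(s').$$
Integration over $I\times I$ bounds the third term by $|I|\int_I\omega$. For the fourth, write $y=x+r$ and use $(H_{sym})$ to get
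$$\beta(s)\,|\langle Bx(s),y(s')\rangle|\le k\,\omega(s)+(k+1)\sqrt{\omega(s)\beta(s)}\,\sqrt{\omega(s')/\beta(s')}.$$
Integrating this over $I\times I$ completes the proof. ∎

### 3.2 A family of skew operators

In this subsection we use only the conditions on $\gamma$, the continuity and positivity of $\lambda$ and $\beta$, and the bound $\lambda\beta\le1$ on $[t_0,\infty)$.

Let $E$ be a real Hilbert space and $\mathcal H=E\times\ell^2\times\ell^2$. We identify $E$ with $C=E\times\{0\}\times\{0\}$. Let $Q$ be the orthogonal projection onto $C$, and take $B=P:=\mathrm{Id}-Q$ and $D=0$. For a bounded skew operator $G$ on $\mathcal H$, define the linear relation $A_G$ by
$$\operatorname{Gr}A_G=\{(Q\chi+PG\chi,\ QG\chi+P\chi):\chi\in\mathcal H\}.$$
A trajectory of (2) with $A=A_G$ will be called a *$G$-trajectory*.

Let $(\mathbf e_n)$ be the standard basis of $\ell^2$. A unit vector $v_n\in E$ and numbers $0\le\eta_n\le\theta_n\le2^{-n}$ define the *block*
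$$G_n(u,\mu,\nu)=\big(-\theta_n\mu_nv_n,\ (\theta_n\langle u,v_n\rangle+\eta_n\nu_n)\mathbf e_n,\ -\eta_n\mu_n\mathbf e_n\big).$$
It is skew, and $\|G_n\|\le2\theta_n$. Put $G^N=G_1+\dots+G_N$ and $G^0=0$. The letter $S$ denotes a bounded skew operator on $E$, extended by zero to $\mathcal H$.

**Lemma 4.** *(i) The relation $A_G$ is maximally monotone. For two $G$-trajectories, $\|X(t)-X'(t)\|_t$ is nonincreasing on $[t_0,\infty)$.*

*(ii) If the state at one time is fixed, the $G$-trajectory and its velocity depend continuously on $G$ in operator norm, uniformly on bounded time intervals.*

*(iii) If $G=S+\sum_{n\ge1}G_n$ and all $\eta_n$ are positive, then $A_G$ is a single-valued skew-adjoint operator.*

*Proof.* Let $(y,a)\in\operatorname{Gr}A_G$ correspond to $\chi$. Then $\langle y,a\rangle=\langle\chi,G\chi\rangle=0$, and for $\lambda\ne0$,
$$y+\lambda a=(P+\lambda Q)(\lambda^{-1}Q+\lambda P+G)\chi .$$
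Both factors are invertible, the second by the Lax–Milgram theorem. Hence $\mathrm{Id}+\lambda A_G$ is surjective, $A_G$ is maximally monotone, and for $\lambda>0$
$$J_{\lambda A_G}=(Q+PG)(\lambda^{-1}Q+\lambda P+G)^{-1}(P+\lambda^{-1}Q).$$
So (2) is a linear equation whose bounded coefficients depend continuously on $(t,G)$. This gives (ii). Lemma 2 with $z=0$, applied to the difference of two trajectories, gives the rest of (i).

In the situation of (iii), $y=0$ forces $u=0$ and then $\mu=\nu=0$, so $a=0$. Thus $A_G$ is single-valued and skew, and $\mathrm{Id}\pm A_G$ are surjective. It is therefore skew-adjoint. ∎

The next two lemmas contain the mechanism of the counterexamples. A block with $\eta_n=0$ slowly removes the component along $v_n$. A block with $\eta_n>0$ has an effect controlled by $\int\lambda/\beta$, so under (3) it eventually becomes negligible.

**Lemma 5.** *Every $u'\in E$ orthogonal to $v_n$ is a constant $G_n$-trajectory. Suppose that $\eta_n=0<\theta_n$ and $\int_0^\infty\lambda\beta=\infty$. If a $G_n$-trajectory has state $(u,0)$ at a time $T\ge t_0$, with $u\in E$, then its state converges to $(u-\langle u,v_n\rangle v_n,0)$.*

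*Proof.* The first claim follows from $G_nu'=0$. By linearity, it remains to treat $u=v_n$.

For $\eta_n=0$ we have $A_{G_n}=N_\Lambda$, where $\Lambda=\{(u,\theta_n\langle u,v_n\rangle\mathbf e_n,0):u\in E\}$. The resolvent is thus the orthogonal projection $P_\Lambda$. The plane spanned by $(v_n,0,0)$ and $(0,\mathbf e_n,0)$ is invariant under $P$ and $P_\Lambda$. Hence $y(t)$ is a multiple of $(v_n,\theta_n\mathbf e_n,0)$, and $\|y\|\le2\|Py\|/\theta_n$.

It follows that $\|x\|\le K(\|Px\|+\|r\|)$. Using $\lambda\beta\le1$, (5), Lemma 1 and (6) with $z=0$, we obtain
$$\lambda\beta V\le K\big(R+\tfrac14\lambda\beta\|Px\|^2\big)\le-K\dot V .$$
Therefore $V(t)\to0$. ∎

**Lemma 6.** *Let $\eta_1,\dots,\eta_N>0$ and $G'=S+G_{N+1}$, where either summand may vanish. Let $x$ be a $(G'+G^N)$-trajectory and $\bar x$ a $G'$-trajectory. Suppose that both have state $(u,0)$ at a time $T\ge t_0$, with $u\in E$ and $\|u\|\le1$. Then, for $t\ge T$,*
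$$\|X(t)-\bar X(t)\|_t^2\le3\sum_{j=1}^N\frac{\theta_j^2}{\eta_j^2}\int_T^t\frac\lambda\beta\,\langle\bar y,v_j\rangle^2\le K_N\int_T^t\frac\lambda\beta,\tag{9}$$
*where $K_N=8\gamma(0)\sum_{j\le N}\theta_j^2/\eta_j^2$. In particular, $K_N$ does not depend on $G'$.*

*Proof.* For $j\le N$, the $j$-th coordinates of $\bar y$ vanish in both copies of $\ell^2$. The same coordinates of $\bar x$ solve $\ddot\xi+\gamma\dot\xi+\xi=0$ with zero data, so they vanish. Hence so do those of $\lambda\bar a=\bar x-\lambda\beta P\bar x-\bar y$.

Let $\bar\chi=Q\bar y+P\bar a$ be the parameter of the pair $(\bar y,\bar a)\in\operatorname{Gr}A_{G'}$, and set
$$p=\Big(0,\ 0,\ -\sum_{j\le N}\frac{\theta_j}{\eta_j}\langle\bar y,v_j\rangle\mathbf e_j\Big)\in C^\perp .$$
Then $G^N(\bar\chi+p)=0$ and $G'p=0$. It follows that $\bar a+p\in A_{G'+G^N}\bar y$, and so $\langle a-\bar a-p,y-\bar y\rangle=0$.

Apply Lemma 1 with $d=x-\bar x$ and $F=\lambda\beta Pd$. Since $\rho+F=-\lambda(a-\bar a)$ and $d+\rho=y-\bar y$,
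$$\dot V+R+\tfrac14\lambda\beta\|Pd\|^2\le-\lambda\langle p,Pd+\rho\rangle\le\tfrac14\lambda\beta\|Pd\|^2+\tfrac18\|\rho\|^2+\Big(\frac\lambda\beta+2\lambda^2\Big)\|p\|^2 .$$
As $\lambda^2\le\lambda/\beta$, we get $\dot V\le3\|p\|^2\lambda/\beta$. This gives the first inequality in (9). The second follows from $\|\bar y\|^2\le\|\bar x\|^2\le5\|(u,0)\|_T^2\le\frac52\gamma(0)$. ∎

## 4 Main result: the threshold for ergodic convergence

We will use the following doubling condition.

$(H_{dbl})$: There is $K$ such that $\beta(t')\le K\beta(t)$ whenever $\tau(t')\le2\tau(t)$.

**Theorem 7.** *Assume $(H1)$ and $(H_{sym})$. Let $\beta$ be nondecreasing with $\int_0^\infty\lambda/\beta=\infty$. Then for every trajectory of (2) there is $x_\infty\in Z$ such that:*

*(i) $\liminf_{t\to\infty}\|\tilde x(t)-x_\infty\|=0$;*

*(ii) if $(H_{dbl})$ holds, then $\tilde x(t)\to x_\infty$ strongly.*

*Proof.* Put $\bar w(T)=\frac1T\int_0^Tw$. We have $\lambda\,dt=\gamma\,ds$, the function $\gamma$ has a positive limit, and $w-x\to0$. Hence $\tilde x(t)-\bar w(s(t))\to0$, and it suffices to prove both claims for $\bar w$.

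*Step 1: a sequence of good times.* Let
$$\Omega(T)=\frac1T\int_0^T\sqrt\omega,\qquad\sigma(T)=1+\int_0^T\frac1\beta .$$
Hardy's inequality gives $\int_0^\infty\Omega^2\le4\int_0^\infty\omega<\infty$. By assumption $\sigma(T)\to\infty$, so $\int_0^T1/(\beta\sigma)=\log\sigma(T)\to\infty$. Consequently there are $T_n\to\infty$ with $\beta(T_n)\sigma(T_n)\Omega(T_n)^2\to0$.

The monotonicity of $\beta$ and the Cauchy–Schwarz inequality give
$$\int_0^T\sqrt{\omega\beta}\le T\sqrt{\beta(T)}\,\Omega(T),\qquad\int_0^T\sqrt{\omega/\beta}\le K\sqrt{\sigma(T)} .$$
Therefore
$$\int_0^{T_n}\sqrt{\omega\beta}=o(T_n),\qquad\int_0^{T_n}\sqrt{\omega\beta}\ \int_0^{T_n}\sqrt{\omega/\beta}=o(T_n).\tag{10}$$

*Step 2: weak convergence along the good times.* Fix $c\in(0,1]$, and let $z$ be a weak cluster point of $\bar w(cT_n)$. Since $\beta\|Bx\|\le\sqrt{\omega\beta}$, relations (7) and (10) show that the mean of $b$ over $[0,cT_n]$ tends strongly to zero. So do the means of $\langle b,y\rangle$, $w-y$, $w-x$, $q(x)$ and $Bx$.

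For $(y',b')\in\operatorname{Gr}(A+D)$, take the mean of $\langle b-b',y-y'\rangle\ge0$ and pass to the limit. This yields $\langle b',y'-z\rangle\ge0$. As $A+D$ is maximally monotone, $z\in\operatorname{zer}(A+D)$. The same argument, applied to $\langle Bx-By',x-y'\rangle\ge0$ with $y'\in\mathcal H$, gives $Bz=0$. Hence $z\in Z$.

For every $z'\in Z$, Lemma 2 applied to $z'$ and to $0$ shows that $\langle w(s),z'\rangle$ converges. Any two cluster points as above, for equal or different values of $c$, therefore have the same inner product with every element of $Z$. Since both lie in $Z$, they coincide. Thus there is $x_\infty\in Z$ with
$$\bar w(cT_n)\rightharpoonup x_\infty\quad(0<c\le1),\qquad\lim_{s\to\infty}\langle w(s),x_\infty\rangle=\|x_\infty\|^2.\tag{11}$$

*Step 3: strong convergence along the good times.* Fix $s_1$ and put $W(T)=\int_{s_1}^Tw$. By (8) and (10), uniformly for $s_1\le T\le T_n$,
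$$\frac12\frac d{dT}\|W(T)\|^2\le\langle w(s_1),W(T)\rangle+K(1+T)\int_{s_1}^\infty\omega+o(T_n).$$
Integrate over $[s_1,cT_n]$ and divide by $(cT_n)^2/2$. By (11), $W(c'T_n)/T_n\rightharpoonup c'x_\infty$ for every $c'\in(0,c]$. Dominated convergence therefore gives
$$\limsup_{n\to\infty}\|\bar w(cT_n)\|^2\le\langle w(s_1),x_\infty\rangle+K\int_{s_1}^\infty\omega .$$
The right side tends to $\|x_\infty\|^2$ as $s_1\to\infty$. Together with (11), this shows that $\bar w(cT_n)\to x_\infty$ strongly for each $c\in(0,1]$. This proves (i).

*Step 4: all times.* The quantities $s$ and $\tau$ are comparable for $s\ge1$. Iterating $(H_{dbl})$ a fixed number of times thus gives, in slow time, $\beta(2s)\le K\beta(s)$ for $s\ge1$.

Let $\ell\ge1$ and $m(s)=\frac1\ell\int_s^{s+\ell}w$. For $s\ge\ell$ and $I=[s,s+\ell]\subset[s,2s]$, the product in (8) is at most $K(\int_I\sqrt\omega)^2\le K\ell\int_I\omega$. Hence
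$$\frac d{ds}\|m(s)\|^2\le\frac K\ell\int_s^{s+\ell}\omega\qquad(s\ge\ell),$$
with $K$ independent of $\ell$. By Fubini's theorem, $\|m(s)\|^2\le\|m(\ell)\|^2+K\int_\ell^\infty\omega$ for all $s\ge\ell$.

Up to an error $O(\ell/T)$, the vector $\bar w(T)$ is a convex combination of the vectors $m(j\ell)$, $j\ge1$. So
$$\limsup_{T\to\infty}\|\bar w(T)\|^2\le\|m(\ell)\|^2+K\int_\ell^\infty\omega .$$
Take $\ell=T_n/2$. Then $m(\ell)=2\bar w(T_n)-\bar w(T_n/2)\to x_\infty$ by Step 3. It follows that $\limsup_{T\to\infty}\|\bar w(T)\|\le\|x_\infty\|$. By (11), $\langle\bar w(T),x_\infty\rangle\to\|x_\infty\|^2$, and (ii) follows. ∎

**Remark.** Suppose that $A$ and $B$ are linear and $D=0$. Then $Z$ is a closed subspace, and monotonicity forces $a$ and $Bx$ to be orthogonal to it. Hence $P_Z(\ddot x+\gamma\dot x)=0$. As in the classical mean ergodic theorem, the limit is an orthogonal projection:
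$$x_\infty=P_Z\Big(x(0)+\dot x(0)\int_0^\infty e^{-\int_0^t\gamma}\,dt\Big).$$

The converse direction needs neither monotonicity nor doubling of $\beta$.

**Theorem 8.** *Let $\gamma,\lambda,\beta$ satisfy $(H1)$ and (3), and let $0<\varepsilon<1$. Let $\mathcal H=\mathbb R^2\times\ell^2\times\ell^2$, $C=\mathbb R^2$, $B=P$ and $D=0$. There is a skew-adjoint operator $A$ with the following properties.*

*(i) $\operatorname{zer}(A+N_C)=\{0\}$.*

*(ii) There are a trajectory of (2), times $T_n\uparrow\infty$ and angles $\phi_n\uparrow\infty$ with $\phi_{n+1}-\phi_n\to0$ such that, for all large $n$,*
$$\|\tilde x(t)-(\cos\phi_n,\sin\phi_n)\|\le\varepsilon\qquad(T_n\le t\le T_{n+1}).$$

*In particular, $\tilde x$ does not converge weakly, and none of its weak cluster points solves (1). All hypotheses of [9, Theorem 12] hold except the maximality of $A+N_C$.*

*Proof.* Fix a small $\delta\in(0,1)$ and let $\varepsilon_n=2^{-n}\delta$. Put
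$$\phi_n=\sum_{j=1}^n\frac\delta j,\qquad c_n=(\cos\phi_n,\sin\phi_n),\qquad v_n=(-\sin\phi_n,\cos\phi_n).$$
Let $u_0=(1,0)$ and $u_n=u_{n-1}-\langle u_{n-1},v_n\rangle v_n$. Then $u_n=c_n\prod_{j\le n}\cos(\delta/j)$, so
$$\|u_n-c_n\|\le\delta^2,\qquad\|u_n-u_{n-1}\|\le\delta .$$
Since $\tau(t)^2\le\int_0^t\lambda\beta\int_0^t\lambda/\beta$, we have $\int_0^\infty\lambda\beta=\infty$.

We construct the blocks and the times inductively. Let $X^n$ be the state of the $G^n$-trajectory with $X^n(t_0)=(u_0,0)$, and let $T_1=t_0$. Suppose that $G^{n-1}$ and $T_n$ have been chosen so that
$$K_{n-1}\int_{T_n}^\infty\lambda/\beta\le\varepsilon_n^2.\tag{12}$$
This holds for $n=1$, because $K_0=0$. We make three choices, in this order.

(a) By Lemma 4(ii), choose $\theta_n\in(0,2^{-n}]$ so small that $\|X^n(t)-X^{n-1}(t)\|_t\le\varepsilon_n$ on $[t_0,T_n]$, for every $\eta_n\in[0,\theta_n]$.

(b) Let $Y^n$ be the state of the $G_n$-trajectory with $Y^n(T_n)=(u_{n-1},0)$. For $\eta_n=0$ it tends to $(u_n,0)$, by Lemma 5. By Lemma 4(ii), we can choose $T_n'>T_n$ and then $\eta_n\in(0,\theta_n]$ such that $\|Y^n(t)-(u_n,0)\|_t\le\varepsilon_n$ at $t=T_n'$. This distance is nonincreasing on $[T_n,\infty)$, because $u_n$ is a constant $G_n$-trajectory.

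(c) Choose $T_{n+1}\ge T_n'+1$ such that $\tau(T_{n+1})\ge n\tau(T_n)$ and (12) holds for $n+1$. This is possible by (3).

Put $\Delta_n=\|X^{n-1}(T_n)-(u_{n-1},0)\|_{T_n}$, so that $\Delta_1=0$. Compare both $X^n$ and $Y^n$ with the $G^n$-trajectory that has state $(u_{n-1},0)$ at $T_n$. By (a), Lemma 4(i), Lemma 6 and (12),
$$\|X^n(t)-Y^n(t)\|_t\le\Delta_n+2\varepsilon_n\qquad(t\ge T_n).$$
With (b), this gives $\Delta_{n+1}\le\Delta_n+3\varepsilon_n$.

Now let $G=\sum_nG_n$ and $A=A_G$, which is skew-adjoint by Lemma 4(iii). Let $x$ be the $G$-trajectory with $X(t_0)=(u_0,0)$. Since the equation is linear, it extends backwards to $[0,\infty)$. By (a) and Lemma 4(ii), $\|X(t)-X^n(t)\|_t\le\sum_{j>n}\varepsilon_j$ on $[t_0,T_{n+1}]$. Altogether, on $[T_n,T_{n+1}]$,
$$\|X(t)-(u_n,0)\|_t\le3\delta+\|(u_{n-1}-u_n,0)\|_{T_n}.$$
Hence $\|x(t)-c_n\|\le K\delta$ on $[T_{n-1},T_{n+1}]$ for $n\geq2$, where $K$ depends only on $\gamma(0)$.

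For $t\in[T_n,T_{n+1}]$, the interval $[0,T_{n-1}]$ has weight at most $1/(n-1)$ in $\tilde x(t)$. As $x$ is bounded, (ii) follows if $K\delta<\varepsilon$.

For (i), let $u\in C\cap\operatorname{dom}A$. Then $\theta_n\langle u,v_n\rangle+\eta_n\nu_n=0$ for some $\nu\in\ell^2$, so $|\langle u,v_n\rangle|\le|\nu_n|\to0$. Every unit vector of $\mathbb R^2$ is a cluster point of $(v_n)$, and therefore $u=0$. Conversely, $0$ is a solution. The final assertions follow from (ii) by projecting onto the plane $C$. ∎

**Corollary 9.** *Assume $(H1)$ and let $\beta$ be nondecreasing. The following are equivalent.*

*(i) $\int_0^\infty\lambda/\beta=\infty$.*

*(ii) For all data satisfying $(H_{sym})$ and every trajectory, some strong cluster point of $\tilde x$ solves (1).*

*(iii) For every skew-adjoint $A$, every orthogonal projection $B$, $D=0$ and every trajectory, some weak cluster point of $\tilde x$ solves (1).*

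*Under $(H_{dbl})$, these are also equivalent to the strong convergence of $\tilde x$ for all data and trajectories in (ii), and to its weak convergence for all those in (iii).*

*Proof.* The data in (iii) satisfy $(H_{sym})$. Combine Theorems 7 and 8. ∎

**Remark.** Let $\gamma$ be as in $(H1)$, $\lambda(t)=(1+t)^{-\alpha_1}$ and $\beta(t)=\frac12(1+t)^{\alpha_2}$, with $\frac12<\alpha_1\le1$ and $0\le\alpha_2\le\alpha_1$. The averages converge for all data satisfying $(H_{sym})$ if and only if $\alpha_1+\alpha_2\le1$, and the convergence is then strong. For a nonzero orthogonal projection $B$, condition $(H_{fitz})$ holds in exactly the complementary range.

## 5 The role of the remaining assumptions

The monotonicity of $\beta$ cannot be dropped from Theorem 7(i). In the example of Theorem 8, we may lower $\beta$ continuously on a subset of $[t_0,\infty)$ of arbitrarily small measure so that (3) fails. The coefficients of the linear system change only on this set, by at most $1$ in norm. By Lemma 4(i) and variation of constants, the trajectory changes uniformly little, so its averages still stay away from $0$.

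The next result shows that the doubling condition cannot be dropped from Theorem 7(ii).

**Theorem 10.** *There are parameters satisfying $(H1)$, with $\gamma\equiv2$, $\beta$ nondecreasing and $\int_0^\infty\lambda/\beta=\infty$, for which the following holds. For some skew-adjoint $A$, some orthogonal projection $B$ and $D=0$, system (2) has a trajectory whose averages do not converge weakly.*

*Proof.* We use Section 3.2 with $E=\mathbb Rf\oplus L^2([0,1];\mathbb C)$, viewed as a real Hilbert space, where $\|f\|=1$. Let $Sf=0$, and let $S$ act on $L^2$ by $(Sg)(\sigma)=i\sigma g(\sigma)$. By the Riemann–Lebesgue lemma, $e^{-sS}u\rightharpoonup0$ as $s\to\infty$ for $u\perp f$.

We will keep $\lambda$ nonincreasing, $\beta$ nondecreasing and $\lambda\beta\le\frac12$. Thus $t_0=0$. Distances between states are measured in the norm $\|\cdot\|_t$, which here does not depend on $t$. Start with $\lambda(0)=\frac12$, $\beta(0)=1$, no blocks, and $X(0)=(f,0)$.

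Suppose that the parameters are defined on $[0,T]$ and that $N$ blocks with $\eta_j>0$ have been chosen. Suppose also that the state at $T$ of the $(S+G^N)$-trajectory is within $\Delta$ of $(u,0)$, where $u\in E$ and $\|u\|\le1$. Given $\epsilon>0$, we claim that each of the following moves is possible.

(M1) For any unit vector $v\in E$, add one block and pass to $u'=u-\langle u,v\rangle v$.

(M2) If $u\in\mathbb Rf$, keep $u'=u$, with $\tau(T)\le\epsilon\tau(T')$ and with the state within $\Delta+\epsilon$ of $(u,0)$ on all of $[T,T']$.

(M3) If $u\perp f$, pass to some $u'\in E$ with $\|u'\|=\|u\|$, with $\int_T^{T'}\lambda/\beta\ge1$.

Here a move extends the parameters to $[0,T']$, where $T'\ge T+1$ and $\int_T^{T'}\lambda^2\le\epsilon$. It changes the state on $[0,T]$ by at most $\epsilon$, and the new state at $T'$ is within $\Delta+\epsilon$ of $(u',0)$.

Every move begins with a short transition. During it, $\lambda$ is lowered continuously to a value $\lambda_*$, and then $\beta$ is raised continuously to a value $\beta_*\leq1/(2\lambda_*)$. The state is bounded and $\|y\|\le\|x\|$, so its speed is bounded by an absolute constant. We can therefore fix the length of the transition in advance so that the state moves by at most $\epsilon/4$ and $\int\lambda^2\le\epsilon/2$ on it. Afterwards the parameters are constant until $T'$. We call this the main interval, and on it we apply Lemma 6 to trajectories started at $(u,0)$.

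*Move (M1).* Put $v_{N+1}=v$. Choose $\theta_{N+1}>0$ so small that the state on $[0,T]$ changes by at most $\epsilon/4$, for every $\eta_{N+1}\le\theta_{N+1}$. We impose $\lambda_*\beta_*=\frac12$.

For $\eta_{N+1}=0$, the $G_{N+1}$-trajectory solves $\ddot x+2\dot x+x=P_\Lambda(x-\frac12Px)$, which does not involve $\lambda_*$. By Lemma 5, fix $T'$ such that its state at $T'$ is within $\epsilon/8$ of $(u',0)$.

For every $G$ we have $A_{S+G}=A_G+S$, and hence $\|J_{\lambda_*A_{S+G}}-J_{\lambda_*A_G}\|\le\lambda_*\|S\|$. Choose $\lambda_*$ so small that the $(S+G_{N+1})$-trajectory ends within $\epsilon/6$ of $(u',0)$, and that
$$2K_N\lambda_*^2(T'-T)\le(\epsilon/4)^2,\qquad\lambda_*^2(T'-T)\le\epsilon/2 .$$
Then choose $\eta_{N+1}>0$ so small that this trajectory ends within $\epsilon/4$ of $(u',0)$. By Lemmas 4(i) and 6, the errors add up to at most $\Delta+\epsilon$.

*Moves (M2) and (M3).* Let the main interval have length $2\ell/\lambda_*$, and measure $t$ from its start. The $S$-trajectory stays in $E$ and solves $\ddot x+2\dot x+x=(\mathrm{Id}+\lambda_*S)^{-1}x$. The curve $\hat x(t)=e^{-\lambda_*tS/2}u$ solves this equation up to an error $O(\lambda_*^2)$, and its velocity is $O(\lambda_*)$. By Lemma 4(i) and variation of constants, the state of the $S$-trajectory is within $O(\lambda_*(1+\ell))$ of $(\hat x(t),0)$ throughout the main interval.

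Consequently, as $\lambda_*\to0$, the middle expression of (9), taken over the main interval, tends to
$$\frac6{\beta_*}\sum_{j\le N}\frac{\theta_j^2}{\eta_j^2}\int_0^\ell\langle e^{-sS}u,v_j\rangle^2\,ds.\tag{13}$$
For (M2), choose $\ell\geq1$ with $\tau(T)\le2\epsilon\ell$, and then $\beta_*$ large. For (M3), take $\ell=\beta_*$ large and $u'=e^{-\ell S}u$. Then the main interval contributes $2$ to $\int\lambda/\beta$, and (13) is small because $e^{-sS}u\rightharpoonup0$. In both cases we can make (13) smaller than $(\epsilon/4)^2$. A sufficiently small $\lambda_*$ then completes the move. This proves the claim.

By $m$ moves (M1), we can turn $u$ through an angle $\phi$ in any plane containing it, while multiplying its norm by $\cos^m(\phi/m)$. This factor tends to $1$ as $m\to\infty$. Now repeat the following cycle indefinitely:

1. Turn to the direction $f$ and apply (M2).
2. Turn to the direction $-f$ and apply (M2).
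3. Turn to a direction orthogonal to $f$ and apply (M3).

Arrange that $\|u\|\ge\frac12$ throughout, and that the tolerances of all the moves have sum at most $\frac1{100}$. The resulting parameters satisfy $(H1)$, and $\int_0^\infty\lambda/\beta=\infty$.

Let $A=A_G$ with $G=S+\sum_nG_n$. By Lemma 4(ii), during each move (M2) the state of the $G$-trajectory is within $\frac2{100}$ of the corresponding $(u,0)$. By (5) and the condition $\tau(T)\le\epsilon\tau(T')$,
$$\liminf_{t\to\infty}\langle\tilde x(t),f\rangle<0<\limsup_{t\to\infty}\langle\tilde x(t),f\rangle .\qquad∎$$

We end with affine operators. Symmetry can now fail, and both sides of the threshold have counterexamples.

**Corollary 11.** *Assume $(H1)$ and let $\beta$ be nondecreasing. There is a solvable problem (1), with $A$ the sum of a skew-adjoint operator and a constant, $B$ an orthogonal projection and $D=0$, for which the averages of some trajectory do not converge weakly.*

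*Proof.* If (3) holds, use Theorem 8. Otherwise let $\mathcal H=\ell^2\times\ell^2$, $B(u,\xi)=(0,\xi)$ and
$$A(u,\xi)=\big((2^{-n}\xi_n)_n,\ (2^{-n}(1-u_n))_n\big).$$
Every point of $C$ solves (1). System (2) decouples into the planes of the coordinates $(u_n,\xi_n)$. In the variables $(u_n-1,\xi_n)$, the first $N$ planes form a linear problem with $Z=\{0\}$. Theorem 7(i) therefore gives $\limsup_{t\to\infty}\|\tilde x(t)\|\ge\sqrt N$ for every $N$. So $\tilde x$ is unbounded and cannot converge weakly. ∎
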